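# Joint Distribution of a Diagonal Entry of the Ginibre Resolvent at Several Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $N\times N$ complex Ginibre matrix, Bousseyroux, Bouchaud and Potters found the law of a diagonal entry $G_{11}(z)$ of the resolvent at one point $z$. In the bulk it tends to a complex Student law which, like the Cauchy law of the Hermitian case, is stable under inversion.

We ask for the law of $G_{11}$ as a function of $z$. We compute the joint distribution of $G_{11}(z_1),\dots,G_{11}(z_p)$ exactly, for all $N>p$ and all distinct points. For fixed $p$ and points spaced on the scale $N^{-1/2}$, we find its limits in the bulk and at the edge. The bulk limit is a Gaussian mixture with an elementary mixing density. It is invariant under all simultaneous rotations of the Riemann sphere, of which inversion is one. For two bulk points it is governed by the angle between the first columns of the two resolvents. The cosine of this angle has the same limit law as $|g-i|/|g+i|$, where $g$ is a diagonal entry of the GUE resolvent at the point $-i|z_1-z_2|^2/4$.

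## 1 Introduction

Let $\mathbf M$ be an $N\times N$ complex Ginibre matrix, whose entries are independent centered complex Gaussians of variance $1/N$. Its resolvent is
$$\mathbf G(z)=(z\mathbf 1-\mathbf M)^{-1},$$
and we write $G_{11}(z)$ for the first diagonal entry. Outside the unit disk this entry concentrates around $1/z$. Inside, it stays random as $N\to\infty$.

Building on a formula of Fyodorov [2], Bousseyroux, Bouchaud and Potters [1] showed that $1/G_{11}(z)-z$ is a complex Gaussian of random variance $(1+t)/N$, and gave the density of $t$. They deduced that, for $|z|<1$, the variable $(G_{11}(z)-\bar z)/\sqrt{1-|z|^2}$ converges in law to a variable $\Omega$ with density
$$\frac1{\pi(1+|\omega|^2)^2}.\tag{1}$$
They observed that $\Omega$ and $1/\Omega$ have the same law, as is true of the Cauchy variable that describes a Hermitian resolvent on the real axis.

However, $G_{11}$ is a rational function of $z$. Its poles are the eigenvalues of $\mathbf M$, so it varies on the scale $N^{-1/2}$, and (1) says nothing about this variation. What is the joint law of its values at several points? Does the inversion symmetry hold jointly? Is the resemblance to the Hermitian case more than an analogy?

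The closest earlier results give moments or the existence of limits. Correlations of eigenvector overlaps, which are tied to averaged products of resolvents, are computed in [3, 4, 5, 6]. Near $z=0$, Krishnapur and Virág [7] proved that the randomly normalized characteristic polynomial converges to a Gaussian analytic function with a random covariance kernel. They computed the mean of this kernel and its second moment at the origin. Vianna [8] constructs a related limit from hard-edge singular values. Determinants of minors are studied in [9] on scales larger than $N^{-1/2}$. To our knowledge, the joint law has not been found even for two points.

Our method combines two known tools. The first is a Kac–Rice formula, in the spirit of its use for eigenvectors in [10] and of the partial Schur decomposition in [11]. The second is a variant of the duality of Nishigaki and Kamenev for characteristic polynomials [12, 13].

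Section 2 gives the joint law at finite $N$ and its limits. Section 3 studies the bulk limit: its symmetry, its closed form, and its relation to the Hermitian resolvent. Section 4 is a summary, and the proofs are in the appendix.

## 2 The joint distribution of a resolvent diagonal element

We write $\mathbf e$ for the column vector $(1,\dots,1)^T\in\mathbb C^p$ and $\circ$ for the entrywise product of matrices. The law $\mathcal N_{\mathbb C}(0,K)$ is that of a centered circular Gaussian row vector $y$ with $\mathbb E\,\bar y_iy_j=K_{ij}$. When $K$ is random, it denotes the corresponding mixture. Densities on Hermitian matrices refer to $dQ=\prod_jdQ_{jj}\prod_{i<j}d^2Q_{ij}$. For a diagonal matrix $Z$ we put $\Delta(Z)=\prod_{i<j}(Z_j-Z_i)$. Finally,
$$\Gamma_p(n)=\pi^{p(p-1)/2}\prod_{j=1}^p(n-j)!,\qquad c_p=(2\pi)^{p/2}\pi^{p(p-1)/2}.$$

Our main result replaces the scalar $t$ of [1] by a matrix.

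**Theorem 2.1.** *Let $N>p$, let $z_1,\dots,z_p\in\mathbb C$ be distinct, and put $Z=\sqrt N\operatorname{diag}(z_j)$. Let $K=\mathbf e\mathbf e^*+Q$ be the Gram matrix of the first columns of the matrices $\mathbf G(z_j)/G_{11}(z_j)$. Conditionally on $Q$,*
$$\Big(\frac1{G_{11}(z_j)}-z_j\Big)_{1\le j\le p}\sim\mathcal N_{\mathbb C}\Big(0,\frac KN\Big).\tag{2}$$
*The matrix $Q$ is almost surely positive definite, with density*
$$\frac{|\Delta(Z)|^4}{\Gamma_p(N-1)}\,\frac{(\det Q)^{N-1-p}}{(\det K)^{N-1}}\,e^{-\operatorname{Tr}(Z^*QZK^{-1})}\;\mathbb E\left[\det\begin{pmatrix}Z&-\Xi\\ \Xi^*&Z^*\end{pmatrix}^{N-1-p}\det\begin{pmatrix}\Lambda&-Q^{-1}\circ\Xi\\ \sigma^2\Xi^*&\Lambda^*\end{pmatrix}\right].\tag{3}$$
*Here $\sigma^2=\det Q/\det K$, $\Lambda=\operatorname{diag}(ZK^{-1}\mathbf e)$, and $\Xi$ is a $p\times p$ matrix of independent standard complex Gaussians.*

The expectation in (3) is the Gaussian average of a polynomial in $p^2$ complex variables, whatever the value of $N$. This makes it possible to let $N$ grow.

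**Theorem 2.2.** *Fix distinct $w_1,\dots,w_p\in\mathbb C$ and take $z_j=z+w_j/\sqrt N$. Put $W=\operatorname{diag}(w_j)$ and $W_U=U^*WU$, and let $dU$ be the Haar probability measure on $U(p)$. For $B$ positive definite, set*
$$\kappa(B)=\frac{|\Delta(W)|^4}{\Gamma_p(p)}\,e^{-\operatorname{Tr}(W^*B^{-1}WB)}.$$

- ***Regime (1): the bulk.** Suppose that $\sqrt N(1-|z|^2)\to+\infty$, for instance that $|z|<1$ is fixed. Then $N(1-|z|^2)Q^{-1}$ converges in total variation to a positive definite matrix $B$ with density*
$$\frac{e^{-\mathbf e^*B\mathbf e}\,\Psi(B)}{(\det B)^p},\qquad \Psi(B)=\kappa(B)\int_{U(p)}e^{\operatorname{Tr}(W_UW^*)}\det(B\circ U)\,\overline{\det U}\,dU.\tag{4}$$
*Moreover,*
$$\Big(\frac{G_{11}(z_j)-\bar z}{\sqrt{1-|z|^2}}\Big)_j\xrightarrow{\ \mathcal L\ }(\Omega_j)_j\sim\mathcal N_{\mathbb C}(0,B^{-1}).\tag{5}$$

- ***Regime (2): the edge.** Suppose that $z=1$. Then $\sqrt N\,Q^{-1}$ converges in total variation to a positive definite matrix $B$ with density*
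$$\frac{\kappa(B)}{(\det B)^p}\,e^{-\frac12(\mathbf e^*B\mathbf e)^2+2\operatorname{Re}\mathbf e^*WB\mathbf e}\,\mathcal J(B),\tag{6}$$
*where*
$$\mathcal J(B)=\int_{U(p)}dU\int_{S>0}\frac{dS}{c_p}\,e^{\operatorname{Tr}(W_UW^*)-\frac12\operatorname{Tr}(S+W_U+W^*)^2}\det\begin{pmatrix}\operatorname{diag}(B\mathbf e)&-B\circ(US^{1/2})\\ S^{1/2}U^*&\operatorname{diag}(B\mathbf e)^*\end{pmatrix}.$$
*Moreover, $\big(N^{1/4}(G_{11}(z_j)-1)\big)_j\xrightarrow{\ \mathcal L\ }\mathcal N_{\mathbb C}(0,B^{-1})$.*

**Remarks**

- For $p=1$ and $Q=t$, the expectation in (3) equals
$$\frac{e^{|Z|^2}}{1+t}\Big(\Gamma(N,|Z|^2)-\frac{t|Z|^2}{1+t}\,\Gamma(N-1,|Z|^2)\Big),$$
where $\Gamma(\cdot,\cdot)$ is the upper incomplete Gamma function. This gives back Theorem 2.1 of [1].

- For $p=1$, the density (4) is $e^{-B}$. With $\alpha=2\operatorname{Re}w_1$ and $\Phi$ the standard normal distribution function, the density (6) is
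$$e^{-B^2/2+\alpha B}\big[(B-\alpha)(1-\Phi(\alpha))+\Phi'(\alpha)\big].\tag{7}$$
These are the bulk and edge laws of [1], written for the inverse variance.

- The condition in Regime (1) cannot be weakened, because Regime (2) takes over when $1-|z|^2$ is of order $N^{-1/2}$.

- The law (4) does not depend on $z$. It is unchanged by a common translation or rotation of the $w_j$.

## 3 Analysis of the bulk limit

### 3.1 The inversion symmetry

The function $\Psi$ is homogeneous under rescaling of each row and the corresponding column of $B$. This has the following consequence.

**Corollary 3.1.** *Let $C$ be a positive definite matrix with unit diagonal, with density $\Psi(C)/(\det C)^{p+1}$ relative to $\prod_{i<j}d^2C_{ij}$. Given $C$, let $\xi,\xi'$ be independent with law $\mathcal N_{\mathbb C}(0,C^{-1})$. Then the limit in (5) satisfies*
$$(\Omega_1,\dots,\Omega_p)\sim(\xi_1/\xi_1',\dots,\xi_p/\xi_p').\tag{8}$$
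*Its law is invariant when one map*
$$\omega\mapsto\frac{a\omega+b}{-\bar b\omega+\bar a},\qquad|a|^2+|b|^2=1,\tag{9}$$
*is applied to all coordinates. In particular, $(1/\Omega_j)_j\sim(\Omega_j)_j$.*

At $z=0$, a ratio of conditionally Gaussian vectors is what the picture of [7] leads one to expect. The corollary identifies the law of the random covariance, and it holds throughout the bulk.

### 3.2 A closed form

The integral in (4) is a non-symmetric version of the Harish-Chandra–Itzykson–Zuber integral, and it too is elementary. Let
$$T_i=\frac{\partial}{\partial x_i}+\sum_{l\ne i}\frac{1-s_{il}}{x_i-x_l}$$
be the Dunkl operators of multiplicity one, where $s_{il}$ exchanges $x_i$ and $x_l$.

**Proposition 3.2.** *We have*
$$\Psi(B)=\frac{\kappa(B)}{p!}\sum_{\pi\in S_p}\mathcal F\big(w;\bar w_{\pi(1)},\dots,\bar w_{\pi(p)}\big)\prod_{i=1}^pB_{i\pi(i)},\tag{10}$$
*where*
$$\mathcal F(x;y)=\Big(\prod_{j=1}^pj!\Big)\Big(\prod_{i<j}\frac{T_i-y_j}{y_i-y_j}\Big)\frac{\det(e^{x_iy_j})}{\Delta(x)\Delta(y)}.\tag{11}$$
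*The function $\mathcal F$ is the Dunkl kernel [14]: it satisfies $T_i\mathcal F=y_i\mathcal F$ and $\mathcal F(0;y)=1$.*

### 3.3 Two points and the Hermitian resolvent

For $p=2$, the law (8) depends on $C$ through a single angle.

**Theorem 3.3.** *Take $p=2$ in Regime (1), and put $r=|w_1-w_2|^2=N|z_1-z_2|^2$.*

*(i) Let $\theta_N\in[0,\pi/2]$ be the angle between the complex lines spanned by the first columns of $\mathbf G(z_1)$ and $\mathbf G(z_2)$. Then $\cot^2\theta_N$ converges in law to the density*
$$f_r(y)=e^{-ry}\big[r-1+e^{-r}+r(1-e^{-r})y\big],\qquad y>0.\tag{12}$$

*(ii) The pair $(\Omega_1,\Omega_2)$ has density*
$$\frac{1}{\pi^2(1+|\omega_1|^2)^2(1+|\omega_2|^2)^2}\int_0^\infty\frac{1+(2-\delta)y}{(1+\delta y)^3}\,f_r(y)\,dy,\qquad\delta=\frac{|\omega_1-\omega_2|^2}{(1+|\omega_1|^2)(1+|\omega_2|^2)}.\tag{13}$$

*(iii) Let $\mathbf H$ be an $N\times N$ GUE matrix with entries of variance $1/N$, and put*
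$$g_N=\big[(-i\eta\mathbf 1-\mathbf H)^{-1}\big]_{11},\qquad\eta=\frac{|z_1-z_2|^2}{4}.$$
*Then $\cos\theta_N$ and $|g_N-i|/|g_N+i|$ have the same limit law.*

**Remarks**

- By (8) and (iii), the Hermitian resolvent at one point off the real axis determines the Ginibre resolvent at two points. One draws two independent Gaussian pairs whose correlation coefficient is the limit of $|g_N-i|/|g_N+i|$, and divides one pair by the other.

- The Hermitian law in (iii) is known. It describes reflection from a chaotic cavity with one open channel and absorption strength $r$ [15, 16, 17]. We include a short proof for completeness. What is new is that the same law governs the Ginibre resolvent. A Hermitian/non-Hermitian duality for eigenvalue correlations, based on replicas, appears in the physics literature (see [18] and its references).

- As $r\to\infty$, the integral in (13) is $1+(2-4\delta)/r+O(r^{-2})$. The two values therefore decorrelate like $|w_1-w_2|^{-2}$, whereas the eigenvalues decorrelate like $e^{-|w_1-w_2|^2}$.

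- When $\omega_1$ and $\omega_2$ both tend to infinity, $\delta\to0$ and the integral tends to $1+2/r+2(1-e^{-r})/r^2$. This is the factor by which the joint tail exceeds the product of the two Student tails.

## 4 Summary

| | One point [1] | $p$ points |
|---|---|---|
| Finite $N$ | Gaussian of variance $(1+t)/N$ | Gaussian of covariance $(\mathbf e\mathbf e^*+Q)/N$, Eq. (3) |
| Bulk | Student law (1) | Eqs. (4), (8), (10) |
| Edge | Eq. (7) | Eq. (6) |
| Bulk symmetry | $\Omega\sim1/\Omega$ | All simultaneous rotations (9) |
| Hermitian counterpart | Analogy with the Cauchy law | Equality of limit laws for $p=2$ |

All these results concern the complex Ginibre ensemble. We do not address their universality, and we know of no Hermitian counterpart for $p\ge3$.

## 5 Appendix

### 5.1 Reminders

The norm $\|\cdot\|$ is the Hilbert–Schmidt norm. We use the following standard facts.

**(a)** If $X\in\mathbb C^{n\times p}$, with $n\ge p$, has density $f(X^*X)$, then $Q=X^*X$ has density $\pi^{np}(\det Q)^{n-p}f(Q)/\Gamma_p(n)$. In particular, $\Xi=UP^{1/2}$, where $U$ is Haar distributed and $P$ is independent of $U$ with density $e^{-\operatorname{Tr}P}/\Gamma_p(p)$.

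**(b)** The measure $dQ/(\det Q)^p$ is invariant under dilations and under $Q\mapsto Q^{-1}$.

**(c)** For every complex $p\times p$ matrix $A$, the integral of $e^{-\frac12\operatorname{Tr}(S+A)^2}$ over all Hermitian $S$ equals $c_p$.

**(d)** For $a\ge0$ and $\mu>0$, we have $a^\mu e^{-a}\le\mu^\mu e^{-\mu}e^{-(\sqrt a-\sqrt\mu)^2}$. This follows from $\log u\le u-1$ at $u=\sqrt{a/\mu}$.

### 5.2 Proof of Theorem 2.1

Put $n=N-1$ and write
$$\sqrt N\,\mathbf M=\begin{pmatrix}m&a\\ b&F\end{pmatrix},\qquad x_j=(Z_j-F)^{-1}b,\qquad X_0=(x_1,\dots,x_p),$$
where $F$ has size $n$. Then
$$(z_j-\mathbf M)\begin{pmatrix}1\\ x_j\end{pmatrix}=\begin{pmatrix}z_j-(m+ax_j)/\sqrt N\\ 0\end{pmatrix}.$$
Hence $\binom1{x_j}$ is the first column of $\mathbf G(z_j)/G_{11}(z_j)$, so $Q=X_0^*X_0$. Also $1/G_{11}(z_j)=z_j-(m+ax_j)/\sqrt N$. The row $(m,a)$ is independent of $X_0$, which proves (2).

The matrix $X_0$ has rank $p$ almost surely. Indeed, its maximal minors are rational functions of $(b,F)$, and they are nonzero Cauchy determinants when $F$ is generic diagonal and $b$ has all entries equal to one.

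**The density of $X_0$.** For $X\in\mathbb C^{n\times p}$, let
$$V=\begin{pmatrix}\mathbf e^*\\ X\end{pmatrix},\qquad\mathcal R(X)=(b,F)V-XZ=b\mathbf e^*+FX-XZ.$$
The map $\mathcal R$ is affine, vanishes at $X_0$, and has real Jacobian $J=\prod_j|\det(Z_j-F)|^2$.

Let $\varphi$ be continuous with compact support in the matrices of rank $p$, and let $\delta_\varepsilon$ be the uniform density on the ball of radius $\varepsilon$. Then $\int\varphi(X)\delta_\varepsilon(\mathcal R(X))J\,dX$ is bounded by $\sup|\varphi|$ and tends to $\varphi(X_0)$.

For fixed $X$, write $Q=X^*X$ and $K=V^*V$. The rows of $(b,F)V$ are independent with law $\mathcal N_{\mathbb C}(0,K)$. The density of $\mathcal R(X)$ at a point $R$, and $\mathbb E[J\mid\mathcal R(X)=R]$, are thus jointly continuous in $(X,R)$. Taking expectations and letting $\varepsilon\to0$, we find that $X_0$ has density
$$\pi^{-np}(\det K)^{-n}\,e^{-\operatorname{Tr}(Z^*QZK^{-1})}\;\mathbb E[J\mid\mathcal R(X)=0].\tag{14}$$

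**The conditional expectation.** Given $\mathcal R(X)=0$, the matrix $(b,F)$ has the law of
$$XZK^{-1}V^*+\widetilde A\,(\mathbf 1-VK^{-1}V^*),$$
where $\widetilde A$ is standard Gaussian. Let the columns of $X_\perp$ be an orthonormal basis of the orthogonal complement of the range of $X$. The columns of $\binom0{X_\perp}$ are orthogonal to those of $V$ and to the first coordinate vector. Also $1-\mathbf e^*K^{-1}\mathbf e=\det Q/\det K=\sigma^2$. Therefore
$$b=XZK^{-1}\mathbf e+\sigma\gamma,$$
where $\gamma$ and $FX_\perp$ are independent and standard Gaussian.

Write $b=Xb'+X_\perp b''$ and $FX_\perp=XF'+X_\perp F''$. Since $FX=XZ-b\mathbf e^*$, the matrix of $Z_j-F$ in the basis $(X,X_\perp)$ is
$$\begin{pmatrix}Z_j-Z+b'\mathbf e^*&-F'\\ b''\mathbf e^*&Z_j-F''\end{pmatrix}.$$
Subtract column $j$ from each other column $l\le p$. Column $l$ becomes $Z_j-Z_l$ times the $l$-th coordinate vector. With $F_j'$ the $j$-th row of $F'$, this gives
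$$J=|\Delta(Z)|^4\prod_j|\det\mathcal M_j|^2,\qquad\mathcal M_j=\begin{pmatrix}b_j'&-F_j'\\ b''&Z_j-F''\end{pmatrix}.$$

The vector $b'=Q^{-1}X^*b$ has mean $ZK^{-1}\mathbf e$ and covariance $\sigma^2Q^{-1}$. The columns of $F'=Q^{-1}X^*FX_\perp$ are centered with covariance $Q^{-1}$. The entries of $b''/\sigma$ and $F''$ are standard. All these pieces are independent.

We apply Lemma 5.1. The first index has $(\Lambda_\alpha,B_\alpha,s_\alpha)=(\Lambda,Q^{-1},\sigma^2)$, and each of the other $n-p$ indices has $(Z,\mathbf e\mathbf e^*,1)$. The lemma identifies $\mathbb E\prod_j|\det\mathcal M_j|^2$ with the expectation in (3). Thus (14) depends only on $Q$, and (a) gives (3). ∎

### 5.3 Proof of Theorem 2.2 and Corollary 3.1

Put $s=1-|z|^2$. Let $\nu=Ns$ in Regime (1) and $\nu=\sqrt N$ in Regime (2), so that $\sqrt N\le\nu\le N$ for large $N$. Passing to subsequences, we may assume that $z$ converges. Put $B=\nu Q^{-1}$. The law (3) can be written
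$$|\Delta(W)|^4\,\mathcal E_N\,\mathcal D_N\,\frac{dQ}{(\det Q)^p},\qquad\mathcal E_N=\sigma^{2n}e^{\|Z\|^2-\operatorname{Tr}(Z^*QZK^{-1})},\tag{15}$$
where $\mathcal D_N$ is the expectation in (3) multiplied by $e^{-\|Z\|^2}/\Gamma_p(n)$.

We first find the limits of both factors at fixed $B$, and then show that no mass escapes. Constants implied by $\lesssim$ may depend on $p$ and $W$, but not on $N$ or $Q$.

#### 5.3.1 The factor $\mathcal E_N$

Let $\tau=\mathbf e^*K^{-1}\mathbf e=1-\sigma^2$. Using $Q=K-\mathbf e\mathbf e^*$ and $Z=\sqrt Nz+W$, we get
$$\log\mathcal E_N=\Big[n\log(1-\tau)+N|z|^2\tau+2\sqrt N\operatorname{Re}(\bar z\,\mathbf e^*WK^{-1}\mathbf e)\Big]+\mathbf e^*WK^{-1}W^*\mathbf e+\|W\|^2-\operatorname{Tr}(W^*KWK^{-1}).$$
At fixed $B$ we have $\nu K^{-1}\to B$. The terms outside the bracket therefore tend to $\|W\|^2-\operatorname{Tr}(W^*B^{-1}WB)$.

In Regime (1) we have $\sqrt N/\nu\to0$, so the bracket tends to $-\mathbf e^*B\mathbf e$. In Regime (2) it tends to $-\frac12(\mathbf e^*B\mathbf e)^2+2\operatorname{Re}\mathbf e^*WB\mathbf e$.

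#### 5.3.2 The factor $\mathcal D_N$

Use (a) with $P=Ns+\sqrt NS$. Put $\mu=n-p$ and $Y=\Xi/\sqrt\nu$, and let $\mathcal B$ be the first block matrix in (3). Then
$$\mathcal D_N=\frac{N^{p\mu+p^2/2}e^{-Np}}{\Gamma_p(n)\Gamma_p(p)}\int dU\int_{S>-\sqrt Ns}dS\;I_N\,\det\begin{pmatrix}\Lambda&-B\circ Y\\ \sigma^2Y^*&\Lambda^*\end{pmatrix},\tag{16}$$
where
$$I_N=N^{-p\mu}\,e^{Np-\|Z\|^2-\operatorname{Tr}P}\,(\det\mathcal B)^\mu.$$
By Stirling's formula, the prefactor in (16) tends to $1/(c_p\Gamma_p(p))$.

Write $\mathcal B=\sqrt N\mathcal A+\mathcal W$ with $\mathcal W=\operatorname{diag}(W,W^*)$. A direct computation gives
$$\mathcal A^*\mathcal A=\mathbf 1+N^{-1/2}\operatorname{diag}(USU^*,S),\qquad\det\mathcal A=\det(\mathbf 1+S/\sqrt N).\tag{17}$$
Fix $(U,S)$. Using $\mathcal A^{-1}=(\mathcal A^*\mathcal A)^{-1}\mathcal A^*$, we find, up to $o(1)$,
$$\begin{aligned}
\mu\log\det\mathcal A&=\sqrt N\operatorname{Tr}S-\tfrac12\operatorname{Tr}S^2,\\
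\sqrt N\operatorname{Tr}(\mathcal A^{-1}\mathcal W)&=2\sqrt N\operatorname{Re}(\bar z\operatorname{Tr}W)-\operatorname{Tr}S(\bar zW_U+zW^*),\\
\operatorname{Tr}(\mathcal A^{-1}\mathcal W)^2&=\bar z^2\operatorname{Tr}W^2+z^2\operatorname{Tr}W^{*2}-2s\operatorname{Tr}(W_UW^*).
\end{aligned}$$
We expand $\mu\log\det(\mathbf 1+\mathcal A^{-1}\mathcal W/\sqrt N)$ to second order. The terms of order $\sqrt N$ cancel in $I_N$, and
$$I_N=\exp\Big(-\tfrac12\operatorname{Tr}(S+\bar zW_U+zW^*)^2+\operatorname{Tr}(W_UW^*)-\|W\|^2+o(1)\Big).\tag{18}$$

To dominate $I_N$, let $a_1,\dots,a_{2p}$ be the squared singular values of $\mathcal B$. Their sum is $2\|Z\|^2+2\operatorname{Tr}P$, so (d) gives
$$|I_N|\lesssim\exp\Big(-\tfrac12\sum_i(\sqrt{a_i}-\sqrt\mu)^2\Big).$$
By (17) and Weyl's inequality, for each eigenvalue $\lambda$ of $S$, some $\sqrt{a_i}$ lies within $\|W\|$ of $(N+\sqrt N\lambda)^{1/2}$. Moreover,
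$$\big|(N+\sqrt N\lambda)^{1/2}-\sqrt N\big|\ge\sqrt{1+|\lambda|}-1.$$
Hence $|I_N|\lesssim e^{-c\|S\|}$ for some $c>0$.

We also have $\|Y\|^2\lesssim1+\|S\|$. Since $K\ge Q$ and $\nu\ge\sqrt N$, we have $\|\Lambda\|\lesssim\|B\|$. Dominated convergence therefore applies to (16), and
$$|\mathcal D_N|\lesssim(1+\|B\|)^{2p}.\tag{19}$$

In Regime (1), $\Lambda\to0$, $\sigma\to1$ and $Y\to U$. The last determinant in (16) tends to $\det(B\circ U)\overline{\det U}$. The domain of $S$ exhausts the Hermitian matrices, so (c) evaluates the $S$-integral.

In Regime (2), $\Lambda\to\operatorname{diag}(B\mathbf e)$, $\sigma\to1$, $Y=US^{1/2}$, and the domain is $S>0$.

Together with Section 5.3.1 and (b), this shows that the density of $\nu Q^{-1}$ converges pointwise to (4) or (6).

#### 5.3.3 No loss of mass

For $p=1$ both limits have mass one. This is clear for $e^{-B}$, and the two terms of (7) integrate to $1-\Phi(\alpha)$ and $\Phi(\alpha)$. Scheffé's lemma then gives convergence in total variation.

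For general $p$, each $Q_{jj}$ follows the one-point law at $z_j$. Hence $Q/\nu$ lies in the bounded set
$$\mathcal S_\varepsilon=\{q>0:\ \varepsilon\le q_{jj}\le1/\varepsilon\ \text{ for all }j\}$$
with probability tending to one as $\varepsilon\to0$, uniformly in large $N$. It suffices to bound the density of $Q/\nu$ on $\mathcal S_\varepsilon$ uniformly in $N$. Bounded convergence will then give convergence in $L^1(\mathcal S_\varepsilon)$, so the limit has mass one and Scheffé's lemma applies.

Take Cholesky factorizations $Q=R_Q^*R_Q$ and $K=R_K^*R_K$, and define the upper triangular matrices
$$L=R_QR_K^{-1},\qquad T=R_KWR_K^{-1},\qquad A=R_QZR_K^{-1}=L(\sqrt Nz+T).$$
We have $L^*L=\mathbf 1-vv^*$ with $\|v\|^2=\tau$. Thus $L$ is a contraction with smallest singular value $\sigma$.

Write $L_{jj}^2=1-\tau_j$, so that $\prod_j(1-\tau_j)=1-\tau$. Let the subscript "off" denote the strictly upper triangular part. Then
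$$\|L_{\rm off}\|^2=\sum_j\tau_j-\tau\le\Big(\sum_j\tau_j\Big)^2.$$
The matrix $LT$ has diagonal entries $L_{jj}w_j$ and off-diagonal part $A_{\rm off}-\sqrt NzL_{\rm off}$. Consequently,
$$\sigma\|T\|\le\|LT\|\le\|W\|+\|A_{\rm off}\|+\sqrt N\sum_j\tau_j.\tag{20}$$

On the other hand, $\operatorname{Tr}(Z^*QZK^{-1})=\|A\|^2$ and $A_{jj}=L_{jj}Z_j$, so
$$\mathcal E_N=e^{-\|A_{\rm off}\|^2}\prod_j(1-\tau_j)^ne^{|Z_j|^2\tau_j}.$$
We have $|Z_j|^2\le N+O(\sqrt N)$ and $\log(1-\tau_j)\le-\tau_j-\tau_j^2/2$. For each fixed $k$ and large $N$, it follows that
$$\mathcal E_N\lesssim_k\sigma^{2k}\exp\Big(-\|A_{\rm off}\|^2-\frac N4\sum_j\tau_j^2\Big).$$
Combining this with (20) gives
$$\mathcal E_N\lesssim_k\Big(\frac{\sigma}{1+\|T\|}\Big)^k.\tag{21}$$

It remains to bound $B$ in terms of $T$. The spectral projector of $T$ at $w_j$ is the $j$-th column of $R_K$ times the $j$-th row of $R_K^{-1}$, so its squared norm is $K_{jj}(K^{-1})_{jj}$. It also equals $\prod_{l\ne j}(T-w_l)/(w_j-w_l)$. Since $Q^{-1}\le\sigma^{-2}K^{-1}$, we obtain on $\mathcal S_\varepsilon$
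$$\|B\|\le\nu\sigma^{-2}\operatorname{Tr}K^{-1}\lesssim\varepsilon^{-1}\sigma^{-2}(1+\|T\|)^{2p-2}.\tag{22}$$
By (15), the density of $Q/\nu$ is $|\Delta(W)|^4\mathcal E_N\mathcal D_N(\det B)^p$. It is uniformly bounded on $\mathcal S_\varepsilon$ by (19), (22), and (21) with $k$ large. This proves convergence in total variation in both regimes.

#### 5.3.4 Back to the resolvent

We now know that $K/\nu\to B^{-1}$ in law. In Regime (2), Eq. (2) shows that $N^{1/4}(1/G_{11}(z_j)-1)_j$ converges to $\mathcal N_{\mathbb C}(0,B^{-1})$. Since $G_{11}(z_j)\to1$ in probability and this law is symmetric, the claim follows.

For Regime (1), we first prove (8) for the mixture $\mathcal N_{\mathbb C}(0,B^{-1})$. Put $\xi_j'=\sqrt{B_{jj}}\,e^{i\phi_j}$, with independent uniform phases $\phi_j$. Let $D=\operatorname{diag}(\xi')$ and write $B=DCD^*$. Then
$$\frac{dB}{(\det B)^p}\prod_j\frac{d\phi_j}{2\pi}=\frac{\prod_{i<j}d^2C_{ij}}{(\det C)^p}\prod_j\frac{d^2\xi_j'}{\pi|\xi_j'|^2}.$$
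Because $D$ commutes with $W$, we have $\kappa(B)=\kappa(C)$. Because $B\circ U=D(C\circ U)D^*$, we then have $\Psi(B)=|\det D|^2\Psi(C)$. So $(C,\xi')$ has density
$$\frac{\Psi(C)}{(\det C)^{p+1}}\cdot\frac{\det C}{\pi^p}\,e^{-\xi'C\xi'^*}.$$

Given $(C,\xi')$, a vector of law $\mathcal N_{\mathbb C}(0,B^{-1})$ has the form $\xi D^{-1}$ with $\xi\sim\mathcal N_{\mathbb C}(0,C^{-1})$. This is (8). Given $C$, the pair $(a\xi+b\xi',-\bar b\xi+\bar a\xi')$ has the same law as $(\xi,\xi')$, which gives the invariance under (9).

Finally, write $1/G_{11}(z_j)=z-\sqrt s\,y_j$. By (2), $y$ converges in law to $\mathcal N_{\mathbb C}(0,B^{-1})$. Moreover,
$$\frac{G_{11}(z_j)-\bar z}{\sqrt s}=\frac{\bar zy_j+\sqrt s}{-\sqrt s\,y_j+z}.$$
This is a map of the form (9), with convergent coefficients. It preserves the limit law, which proves (5). ∎

### 5.4 Proof of Proposition 3.2

For diagonal matrices $x,y$, write
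$$\langle f\rangle=p!\int e^{\operatorname{Tr}(x\Theta)}f(U)\,\overline{\det U}\,dU,\qquad\Theta=UyU^*,$$
and define $\mathcal F(x;y)=\langle U_{11}\cdots U_{pp}\rangle$. Expanding $\det(B\circ U)$ and permuting the columns of $U$ gives (10). With $B=\mathbf e\mathbf e^*$, the same expansion and the Harish-Chandra–Itzykson–Zuber formula give
$$\sum_\pi\mathcal F(x;y_{\pi(1)},\dots,y_{\pi(p)})=\Big(\prod_{j=1}^pj!\Big)\frac{\det(e^{x_iy_j})}{\Delta(x)\Delta(y)}.\tag{23}$$
At $x=0$ the $p!$ terms are equal and their sum is $p!$, so $\mathcal F(0;y)=1$.

Fix $i$ and put $m_l=U_{li}\prod_{j\ne i}U_{jj}$. Then $\langle\Theta_{ii}m_i\rangle=\partial\mathcal F/\partial x_i$.

For $l\ne i$, integrate by parts along the complexified invariant vector field $\dot U=E_{li}U$, $\dot U^*=-U^*E_{li}$, where $E_{li}$ is a matrix unit. This field annihilates $\overline{\det U}$ and sends $\operatorname{Tr}(x\Theta)$ to $(x_l-x_i)\Theta_{il}$. Hence
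$$(x_i-x_l)\langle\Theta_{il}m_l\rangle=\Big\langle(U_{ii}U_{ll}+U_{li}U_{il})\prod_{j\ne i,l}U_{jj}\Big\rangle=\mathcal F-s_{il}\mathcal F.$$
The last step exchanges rows $i$ and $l$ of $U$ in the second term.

Since $\sum_l\Theta_{il}U_{li}=y_iU_{ii}$, summing over $l$ gives $T_i\mathcal F=y_i\mathcal F$. The operator $\prod_{i<j}(T_i-y_j)$ therefore multiplies the term $\pi$ of (23) by $\prod_{i<j}(y_{\pi(i)}-y_j)$. This vanishes unless $\pi$ is the identity, which proves (11). ∎

### 5.5 Proof of Theorem 3.3

#### 5.5.1 The Ginibre side

By translation, take $w_1=0$. Put $R=|C_{12}|^2$ and $y=R/(1-R)$. For a $2\times2$ positive matrix, the ratio $|K_{12}|^2/(K_{11}K_{22})$ is unchanged by inversion. Hence $\cos^2\theta_N\to R$ in law.

For Haar $U\in U(2)$, the variable $u=|U_{22}|^2$ is uniform on $[0,1]$, and
$$\operatorname{Tr}(W^*C^{-1}WC)=r(1+y),\qquad\operatorname{Tr}(W_UW^*)=ru,\qquad\det(C\circ U)\overline{\det U}=(1-R)(y+u).$$
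We have $\Gamma_2(2)=\pi$ and $dy=dR/(1-R)^2$. Corollary 3.1 thus shows that $y$ has density
$$r^2e^{-r(1+y)}\int_0^1e^{ru}(y+u)\,du=f_r(y).\tag{24}$$
This proves (i).

For (ii), put $C'_{ij}=C_{ij}(1+\omega_i\bar\omega_j)$. Given $C$, the ratio (8) has density
$$\frac{(\det C)^2}{\pi^4}\int_{\mathbb C^2}|\xi_1'\xi_2'|^2e^{-\xi'C'\xi'^*}d\xi'=\frac{(\det C)^2}{\pi^2}\,\frac{C_{11}'C_{22}'+|C_{12}'|^2}{(\det C')^3},$$
by Wick's formula. Substituting $|C_{12}'|^2=R(1-\delta)C_{11}'C_{22}'$ and $R=y/(1+y)$ gives (13).

#### 5.5.2 The Hermitian side

For $\operatorname{Im}g>0$, put $y(g)=|g-i|^2/(4\operatorname{Im}g)$. Then $|g-i|^2/|g+i|^2=y/(1+y)$ and $y(-1/g)=y(g)$.

Let $H'$ be the lower right block of $\mathbf H$, of size $n$, and let $b$ be the column beside it. Put $x=(-i\eta-H')^{-1}b$ and $\Sigma=b^*x$. The Schur complement formula gives $-1/g_N-\Sigma\to0$ in probability. It therefore suffices to show that $\Sigma$ converges to a law on the upper half-plane under which $y$ has density $f_r$.

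Put $t=\|x\|^2$ and $h=x^*H'x/t$, so that $\Sigma=t(i\eta-h)$. Given $H'$, the vector $x$ has density
$$(N/\pi)^n\,|\det(i\eta+H')|^2\,e^{-N\|(i\eta+H')x\|^2}.$$
By unitary invariance we may align $x$ with the first coordinate vector. Then $(t,h)$ has density
$$\frac{N^n}{(n-1)!}\sqrt{\frac N{2\pi}}\,\Big(\frac t{1+t}\Big)^{n-1}e^{-Nh^2/2-Nt(h^2+\eta^2)}\;\mathbb E\left|\det\begin{pmatrix}-i\eta-h&-c^*\\ -c&-i\eta-H''\end{pmatrix}\right|^2.\tag{25}$$
Here $H''$ is a GUE matrix of size $N-2$ with entries of variance $1/N$. The independent Gaussian vector $c$ has entries of variance $\epsilon=1/(N(1+t))$.

Let $\chi$ be the characteristic polynomial of $H''$. After averaging over $c$, the expectation in (25) becomes
$$\mathbb E\left[\Big|\frac{\bar\Sigma}t\,\chi(-i\eta)-\epsilon\chi'(-i\eta)\Big|^2+\epsilon^2\,\frac{\chi'(-i\eta)\chi(i\eta)-\chi(-i\eta)\chi'(i\eta)}{2i\eta}\right].\tag{26}$$

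We use the classical identity [19]
$$\mathbb E\,\chi(\lambda_1)\chi(\lambda_2)=\frac{(N-2)!}{N^{N-2}}\sum_{j=0}^{N-2}\frac{\mathrm{He}_j(\sqrt N\lambda_1)\,\mathrm{He}_j(\sqrt N\lambda_2)}{j!},$$
where $\mathrm{He}_j$ are the monic Hermite polynomials for the standard normal weight. Take $\lambda_k=\vartheta_k/N$. By the Christoffel–Darboux formula and the Hermite asymptotics at the origin [20], the sum divided by $\sqrt{2N/\pi}$ converges locally uniformly on $\mathbb C^2$ to
$$\frac{\sin(\vartheta_1-\vartheta_2)}{\vartheta_1-\vartheta_2}=\frac12\int_{-1}^1e^{i(\vartheta_1-\vartheta_2)q}\,dq.$$
Its derivatives converge as well.

Now fix $\Sigma$, and put $v=\operatorname{Im}\Sigma$ and $a=N\eta=r/4$. Then $t=Nv/a$ and $dt\,dh=d^2\Sigma/v$. By (25) and (26), the density of $\Sigma$ converges pointwise to
$$\frac{a^2}{2\pi v^3}\,e^{-a(1+|\Sigma|^2)/v}\int_{-1}^1e^{2aq}\Big(|\Sigma|^2+2qv+q^2+\frac qa\Big)dq.$$
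An integration by parts replaces $q/a$ by $1-q^2$. We then use $(1+|\Sigma|^2)/v=4y(\Sigma)+2$ and set $q=2u-1$. Comparing with (24), the limit equals
$$\frac{f_r(y(\Sigma))}{4\pi v^2}.$$

The hyperbolic disk $\{y\le y_0\}$ has area $4\pi y_0$ for the measure $d^2\Sigma/v^2$. So the limit is a probability density under which $y$ has density $f_r$. Scheffé's lemma completes the proof of (iii). ∎

### 5.6 A lemma

The following is the duality of [12], extended to matrices whose rows are correlated rather than equal.

**Lemma 5.1.** *Let $\mathcal G_1,\dots,\mathcal G_p$ be jointly circular, centered Gaussian square matrices of the same size. Suppose that entries in different positions are independent, and that*
$$\mathbb E\,(\mathcal G_j)_{\alpha\beta}\overline{(\mathcal G_l)_{\alpha\beta}}=(B_\alpha)_{jl}\,s_\beta.$$
*Let $\Lambda_\alpha$ be diagonal $p\times p$ matrices, and let $\mathcal M_j$ be $\mathcal G_j$ with $(\Lambda_\alpha)_{jj}$ added to its $(\alpha,\alpha)$ entry. Then*
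$$\mathbb E\prod_{j=1}^p|\det\mathcal M_j|^2=\mathbb E\prod_\alpha\det\begin{pmatrix}\Lambda_\alpha&-B_\alpha\circ\Xi\\ s_\alpha\Xi^*&\Lambda_\alpha^*\end{pmatrix}.$$

*Proof.* Write $\det\mathcal M_j$ and $\overline{\det\mathcal M_l}$ as Berezin integrals of $\exp(\bar\psi_j\mathcal M_j\psi_j)$ and $\exp(\bar\phi_l\overline{\mathcal M_l}\phi_l)$. These exponentials are polynomials in finitely many anticommuting variables, so expectations may be taken term by term. Averaging over the $\mathcal G_j$ produces the factor $\exp\sum_{j,l}P_{jl}P_{jl}'$, where
$$P_{jl}=\sum_\alpha(B_\alpha)_{jl}\,\bar\psi_{j\alpha}\bar\phi_{l\alpha},\qquad P_{jl}'=\sum_\beta s_\beta\,\phi_{l\beta}\psi_{j\beta}.$$
These elements commute, so the factor equals $\mathbb E\exp\sum_{j,l}(\Xi_{jl}P_{jl}+\bar\Xi_{jl}P_{jl}')$. The exponent now splits into a sum over $\alpha$ of the forms
$$(\bar\psi_\alpha,\phi_\alpha)\begin{pmatrix}\Lambda_\alpha&B_\alpha\circ\Xi\\ s_\alpha\Xi^*&-\Lambda_\alpha^*\end{pmatrix}\begin{pmatrix}\psi_\alpha\\ \bar\phi_\alpha\end{pmatrix}.$$
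Each integral is the determinant of this matrix, up to a fixed sign. The case $\Xi=0$ shows that the sign is $(-1)^p$, which we absorb into the last $p$ columns. ∎
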